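# A Short Convexity Proof That Greedy Sensing Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that watches an object for changes must weigh the cost of looking too early against the cost of looking too late. Hajishirzi, Shirazi, Choi and Amir proved that one comparison settles this decision: sensing now is optimal exactly when it is no worse than sensing one step later.

We give a proof in two short steps. By convexity, the loss from sensing immediately cannot grow while the agent waits. By discounting, a positive loss therefore becomes strictly smaller when sensing is postponed. The proof needs no distribution of the change time, no formula for the gain from waiting, and no induction or summation over delays. It also yields the theorems for hidden variables and for multiple objects.

## 1 Introduction

A crawler that refreshes a web page pays for each useless visit, and it also pays for each step during which its copy is stale. Hajishirzi *et al.* [2009] model such problems as Partially Observable Markov Decision Processes (POMDPs). Let $f(x)$ be the value of waiting $x$ steps, sensing, and acting optimally afterwards. Their main result (Theorem 3.3 and Corollary 3.4 there) says that $f(1)\le f(0)$ implies $f(x)\le f(0)$ for all $x$, and that sensing now is optimal if and only if $f(1)\le f(0)$.

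The contribution of this paper is a simpler proof of that result. Instead of comparing consecutive values of $f$, we compare only $f(0)$ and $f(1)$ with the optimal value. After fixing the model (Section 2), we prove the theorem for a single object (Section 3). We then deduce its versions for additional observed and hidden variables (Section 4) and for multiple objects (Section 5). None of the proofs relies on a cited result.

The original proof expands $f(x)$ according to the time of the first change. It shows that the probabilities of these times decrease, bounds $f(x)-f(x-1)$ term by term, and inducts on $x$. The extensions take two variable-elimination arguments and a further induction on the horizon.

In optimal stopping, the result is an instance of the *monotone case* [Derman and Sacks, 1960; Chow and Robbins, 1961]; see [Ferguson, 2008, Chapter 5]. Christensen and Irle [2017] give a short treatment that sums the one-step gains from waiting. This is the simplest earlier route that we know, and we compare it with ours at the end of Section 3.

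Finally, our tools are classical. POMDP value functions are convex [Smallwood and Sondik, 1973], and subtracting the stopping reward from the value is a standard device. Comparing a convex value with the affine value of one action is the usual way to obtain convex decision regions and threshold policies [Ross, 1971; Lovejoy, 1987]. A close example is Lemma 2 in the arXiv version of [Liu and Zhao, 2010]. That argument shows that some threshold is optimal. We use the same convexity to show that the greedy test is exact, a step we have not seen made for this problem.

## 2 The Sensing Problem

We use the model of [Hajishirzi *et al.*, 2009]. A hidden bit $G^t$ records whether the object changes at time $t$. A bit $C^t$ records whether it has changed since it was last sensed. At each step the agent chooses *sense*, which reveals $C^t$, or *idle*, which reveals nothing. Then

$$
C^{t+1}=\begin{cases}G^{t+1}&\text{after } \mathit{sense},\\ \max(C^t,G^{t+1})&\text{after } \mathit{idle}.\end{cases}
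$$

Changes arrive independently, at a rate $q\in[0,1]$:

**(I)** Given all states, observations and actions up to time $t$, the bit $G^{t+1}$ equals $1$ with probability $q$.

The reward at time $t$ is as follows.

| | $C^t=1$ | $C^t=0$ |
|---|---|---|
| *sense* | $r>0$ | $e<0$ |
| *idle* | $p<0$ | $0$ |

A *policy* chooses each action from the observations made so far. Its *value* is its expected total reward, discounted by a factor $0\le\gamma<1$. The past affects future rewards only through $C^t$, so we take the belief state to be the number $b=P(C^t=1)$.

Let $V(b)$ be the supremum of the values of all policies started from $b$. Let $f_b(x)$ be the supremum over policies that idle for $x$ steps and then sense. Both are bounded, and $f_b(x)\le V(b)$.

Sensing resets the belief to $q$, whatever it reveals. Idling moves the belief to

$$
b'=(1-q)\,b+q .
$$

Either action may be followed by any policy. Splitting off the first action therefore gives

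$$
f_b(0)=br+(1-b)e+\gamma V(q), \tag{1}
$$

$$
f_b(x+1)=bp+\gamma f_{b'}(x), \tag{2}
$$

$$
V(b)=\max\{\,f_b(0),\; bp+\gamma V(b')\,\}. \tag{3}
$$

Formula (3) is the Bellman equation, and $f_b$ is the function $f$ of the original paper. An action is *optimal at $b$* if its term attains the maximum in (3).

## 3 Greedy Decisions for a Single Object

In this section we prove the main theorem. Define the *loss* from sensing immediately by

$$
L(b)=V(b)-f_b(0)\ \ge\ 0 .
$$

Thus sensing is optimal at $b$ exactly when $L(b)=0$. We first show that waiting never increases the loss.

**Lemma 3.1** *For every belief $b$, we have $L(b')\le L(b)$.*

PROOF First, $L(1)=0$. Otherwise (3) gives $V(1)=p+\gamma V(1)$, so $V(1)$ is the value of receiving $p$ at every step. But sensing once and then idling forever does better: it earns $r>p$, and then at least $p$ at every step.

Next, the value of a fixed policy is affine in $b$, by conditioning on the current bit $C^t$. So the supremum $V$ is convex. Since $f_b(0)$ is affine in $b$ by (1), $L$ is convex too. Hence

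$$
L(b')\le(1-q)L(b)+qL(1)\le L(b). \qquad ■
$$

**Theorem 3.2** *Sensing is optimal at $b$ if and only if $f_b(1)\le f_b(0)$. In that case $f_b(x)\le f_b(0)$ for all $x\ge0$.*

PROOF If sensing is optimal, then $f_b(x)\le V(b)=f_b(0)$ for all $x$, including $x=1$.

If it is not, then $L(b)>0$ and $V(b)=bp+\gamma V(b')$. Subtracting $f_b(1)=bp+\gamma f_{b'}(0)$ gives

$$
V(b)-f_b(1)\;=\;\gamma L(b')\;\le\;\gamma L(b)\;<\;L(b)\;=\;V(b)-f_b(0).
$$

So $f_b(1)>f_b(0)$. ■

This completes the proof of Theorem 3.3 and Corollary 3.4 of [Hajishirzi *et al.*, 2009]. The usual verification step turns it into a statement about their algorithm MSMC.

**Corollary 3.3** *The greedy policy, which senses when $f_b(1)<f_b(0)$ and idles otherwise, attains $V$. Both actions are optimal when $f_b(1)=f_b(0)$.*

PROOF By Theorem 3.2, the greedy action is optimal when there is no tie. At a tie sensing is optimal, and so is idling, because $bp+\gamma V(b')\ge f_b(1)=V(b)$.

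Apply (3) along the first $n$ greedy actions. This writes $V(b)$ as their expected discounted reward plus $\gamma^n$ times a value of $V$. The last term tends to $0$. ■

The original paper also says that $f_b$ has a single peak. To see this, let $b_x$ be the belief after $x$ idle steps. By (2),

$$
f_b(x+1)-f_b(x)=\gamma^x\,[f_{b_x}(1)-f_{b_x}(0)].
$$

The bracket is positive exactly when $L(b_x)>0$, and $L(b_x)$ is nonincreasing in $x$. So once $f_b$ stops rising, it never rises again.

**Comparison with the monotone-case proof.** The classical route is already shorter than the original one. It has four steps.

1. Compute the gain $d(b)=f_b(1)-f_b(0)$ as
$$
b\,[p-(1-\gamma)r]+(1-b)\,[\gamma q(r-e)-(1-\gamma)e]-\gamma(1-\gamma)V(q).
$$
2. Check the signs of the two brackets, and deduce that $d(b_x)$ is nonincreasing in $x$.
3. Sum the gains: $f_b(x)-f_b(0)=\sum_{j<x}\gamma^jd(b_j)$.
4. Show that $V(b)=\sup_x f_b(x)$, using a limit to cover the policy that never senses.

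The proof of Theorem 3.2 uses none of these steps. It looks only one step ahead, and all it takes from Formula (1) is that $f_b(0)$ is affine in $b$. It also shows which hypotheses matter: $p\le0$ and $r>p$ suffice, and $e$ may be any real number.

## 4 A Single Object with Additional Variables

In this section the state may contain any number of further variables, hidden or observed at no cost. The update of $C^t$, the rewards and assumption (I) are unchanged. The original proofs also use (I), when they factor the probability of a change time into a product of priors. The appendix shows that it cannot simply be dropped.

As in [Hajishirzi *et al.*, 2009], optimality now refers to *restricted policy trees*. Such a tree takes the same action at all nodes of a given depth, so it is a fixed sequence of actions. The functions $V$ and $f_b$ remain those of Section 2.

**Theorem 4.1** *Let $b$ be the probability that $C^t=1$, given the history of observations and actions. The best restricted tree has value $V(b)$. The best one that first senses after $x$ idle steps has value $f_b(x)$. Some optimal restricted tree senses at time $t$ if and only if $f_b(1)\le f_b(0)$.*

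PROOF The rewards of a fixed action sequence depend only on $C^t,G^{t+1},G^{t+2},\dots$. Given the history, (I) makes these bits independent, with means $b,q,q,\dots$. So every sequence has the same value as in the model of Section 2.

In that model the belief evolves deterministically, so the greedy policy of Corollary 3.3 is itself a fixed sequence. Hence a sequence attains $V(b)$. Likewise, $f_b(x)$ is attained by idling $x$ times, sensing, and then following the greedy sequence for belief $q$. The last claim is now Theorem 3.2. ■

## 5 Greedy Decisions for Multiple Objects

This section treats finitely many objects. Object $i$ has bits $C_i^t,G_i^t$ and parameters $q_i,r_i,e_i,p_i$. It obeys the update rule and (I), where the past now includes all objects. The agent may sense any subset of the objects at each step, and their rewards are added. Shared observations may make the current belief correlated across objects.

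Let $b_i$ be the posterior probability that $C_i^t=1$. Let $V_i$ be the value function of Section 2 for object $i$, and let $f_i$ be its function $f_{b_i}$. The next statement contains Theorems 5.2 and 5.4 of [Hajishirzi *et al.*, 2009].

**Theorem 5.1** *The best restricted tree has value $\sum_iV_i(b_i)$. It is obtained by combining optimal restricted trees for the individual objects. Some optimal restricted tree senses object $i$ at time $t$ if and only if $f_i(1)\le f_i(0)$.*

PROOF A restricted tree is a free choice of one action sequence for each object. By linearity of expectation, its value is the sum of the values of these sequences. As in the proof of Theorem 4.1, the $i$th term depends only on $b_i$ and the $i$th sequence, and its maximum is $V_i(b_i)$. So the sum is maximal exactly when every term is. Now apply Theorem 4.1 to each object. ■

## 6 Conclusion & Future Work

The greedy test is exact because waiting does not increase the loss from sensing, while discounting strictly shrinks any positive loss. The results for additional variables and multiple objects follow because a fixed action sequence is unaffected by later observations and because rewards add.

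Like the original theorems, those of Sections 4 and 5 concern restricted trees. We do not bound how much more an unrestricted policy can earn by planning around future observations. This question is most interesting for multiple objects, where sensing one object can reveal information about another.

## 7 Appendix

**The greedy test can fail without (I).** Suppose that a clock variable forces a change at time $t+2$ and at no other time after $t$. Take $b=\gamma=\tfrac12$, $r=4$, $e=-14$ and $p=-6$.

At times $t$ and $t+1$, as long as the object has not yet been sensed, sensing has expected reward $-5$ and idling has expected reward $-3$. Each of the plans $x=0,1,2$ is best completed by sensing at time $t+2$ and idling at all remaining steps. That sensing action contributes $\gamma^2r=1$. Hence

$$
f(0)=-5+1=-4,\qquad f(1)=-3-\tfrac52+1=-\tfrac92,\qquad f(2)=-3-\tfrac32+1=-\tfrac72 ,
$$

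and $f(1)<f(0)<f(2)$. ■
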